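\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\ES}{\operatorname{ES}}

\begin{document}

\title{A short optimality proof in isotonic regression\\ for a functional and its Bayes risk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
M\"uhlemann and Ziegel studied isotonic regression for an elicitable functional paired with its Bayes risk. Their main result says that, when the second component is held fixed, a weighted max-min formula gives an optimal first component. We give a short, self-contained proof that covers total and partial orders at once. We also obtain an exact criterion for the existence of a simultaneously optimal pair, which corrects the criterion in their preprint.
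\end{abstract}

\section{Introduction}

An isotonic regression of observations $(z_1,y_1),\dots,(z_n,y_n)$ is an increasing function of the covariate with the smallest possible total loss. The loss is chosen to be consistent for the functional $T$ that one wants to model, such as the mean or a quantile. Neither the variance nor expected shortfall has a strictly consistent loss of its own. Each is a Bayes risk, however, and can therefore be elicited jointly with the underlying functional \citep{FZ,FK}.

\citet{MZ} fit such pairs by an increasing function $g_1$ for $T$ and a decreasing function $g_2$ for the Bayes risk. Their main result is Proposition 3.7, extended to partial orders in Proposition A.4. It states that for fixed $g_2$, an optimal $g_1$ is given by the max-min formula, or equivalently the min-max formula, in the lower endpoints $T^-$ of weighted subsamples. Throughout, statement numbers and comments refer to the arXiv version of their article. Their proof compares solutions on subsamples through a case analysis of level sets. It uses order sensitivity and the solution theory of \citet{JMZ}.

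For fixed $g_2$ the problem is a weighted univariate one, so the result can also be deduced from \citet{JMZ} directly. The work then lies in showing that the max-min formula is optimal, and several proofs of this are available. \citet{JMZ} use the mixture representation of \citet{Ehm} to obtain a problem about sets at each threshold. They show that minimizing sets can be selected in a nested and left-continuous way, invert the selection, and identify the resulting function with the formula. For total orders, \citet{MD} characterize optimal fits by an exchange argument, and then verify this characterization with the Cauchy mean value property; see also \citet{RW}. For convex losses, \citet{CG} derive the formula from a representation of total variation denoising on graphs.

We start from the formula instead, and look at a single threshold. A superlevel set of the max-min function is by definition a union of upper sets. One of these sets is a minimizer, and adjoining any of the others cannot increase the loss. This proves optimality. No optimal fit has to be constructed or characterized beforehand, minimizers at different thresholds are never compared, and neither subsample problems nor the mean value property appear.

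The statement of Lemma \ref{lem:key} below is known from \citet{JMZ}; our contribution is the direct proof of its part (a). The reduction to thresholds is taken from \citet{JMZ}, and has a counterpart in convex optimization \citep{HQ}. Taking a union of sets of one sign is the idea behind the Hahn decomposition, which \citet{Johansen} and \citet{BJ} developed for lattices of sets and used to construct conditional generalized means. We apply this idea to the sets that the formula itself singles out. The two inequalities in part (b) follow \citet[Theorem 4.4]{MD} and \citet[Proposition 3.6]{JMZ}. None of these results is assumed in our proofs.

Section \ref{sec:prelim} fixes the notation. The main result is Theorem \ref{thm:main}, whose proof consists of Lemma \ref{lem:key} and one integration. The rest of Section \ref{sec:iso} treats the second component and simultaneous optimality, and Section \ref{sec:examples} gives two small counterexamples. The appendix replaces the sample by a general distribution.

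\section{Preliminaries}\label{sec:prelim}

We use the setting of \citet{MZ}. Let $V:\R\times\R\to\R$ be increasing and left-continuous in its first argument. For a finitely supported distribution $P$, put $V(\eta,P)=\int V(\eta,y)\diff P(y)$. The functional $T(P)$ identified by $V$ is the interval with endpoints
\[
T^-(P)=\sup\{\eta:V(\eta,P)<0\},\qquad T^+(P)=\inf\{\eta:V(\eta,P)>0\}
\]
in $[-\infty,\infty]$. We fix a loss of the form
\begin{equation}\label{eq:L}
\begin{split}
L(x,y)&=\int_\R S_{\eta,1}(x,y)\diff H_1(\eta)+a(y),\\
S_{\eta,1}(x,y)&=\big(\one\{\eta\le x\}-\one\{\eta\le y\}\big)V(\eta,y),
\end{split}
\end{equation}
where $H_1$ is a positive measure for which the integrals are finite, and $a$ is a real function. The Bayes risk of $P$ is $\inf_x\int L(x,y)\diff P(y)$. Given a decreasing function $h:\R\to(0,\infty)$ and $H(x)=\int_0^x h(s)\diff s$, the loss for the pair of $T$ and its Bayes risk is
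\[
\tilde L(x_1,x_2,y)=H(x_2)+h(x_2)\big(L(x_1,y)-x_2\big).
\]

\begin{example}
The choice $V(\eta,y)=\eta-y$, $\diff H_1=2\diff\eta$ and $a=0$ gives $L(x,y)=(x-y)^2$ and the pair $(\E,\var)$. For $\alpha\in(0,1)$, the choice $V(\eta,y)=\one\{\eta>y\}-\alpha$, $\diff H_1=\alpha^{-1}\diff\eta$ and $a(y)=-y$ gives $L(x,y)=\alpha^{-1}(x-y)_+-x$ and the pair $(q_\alpha,\ES_\alpha)$ of quantile and expected shortfall.
\end{example}

\section{Isotonic regression}\label{sec:iso}

\subsection{General results}

Let $\cZ=\{z_1,\dots,z_n\}$ carry a partial order $\preceq$. Repeated covariate values are allowed. A set $A\subseteq\cZ$ is an \emph{upper set} if it contains, with each of its elements, all larger ones. The family $\cX$ of upper sets contains $\emptyset$ and $\cZ$ and is closed under unions and intersections. A function $g$ on $\cZ$ is increasing exactly when all sets $\{g\ge\eta\}$ lie in $\cX$. We write $\sum_A$ for the sum over all $i$ with $z_i\in A$.

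Given weights $w_1,\dots,w_n>0$, define for $D\subseteq\cZ$
\begin{equation}\label{eq:vt}
v_\eta(D)=\sum_D w_iV(\eta,y_i),\qquad t(D)=\sup\{\eta:v_\eta(D)<0\}.
\end{equation}
For $D\ne\emptyset$ we have $t(D)=T^-(P^w_D)$, where $P^w_D$ is the weighted empirical distribution of the $y_i$ with $z_i\in D$. The quantity $v_\eta(D)$ is additive in $D$, and it is increasing and left-continuous in $\eta$. Hence
\begin{equation}\label{eq:sign}
v_\eta(D)<0\quad\Longrightarrow\quad t(D)\ge\eta\quad\Longrightarrow\quad v_\eta(D)\le0.
\end{equation}
With $A$ and $B$ ranging over $\cX$, the max-min and min-max formulas are
\begin{equation}\label{eq:formula}
f(z)=\max_{A\ni z}\,\min_{B\subsetneq A}t(A\setminus B),\qquad
\bar f(z)=\min_{B\not\ni z}\,\max_{A\supsetneq B}t(A\setminus B).
\end{equation}
For a total order $z_1<\dots<z_n$, the sets $A\setminus B$ are the intervals $\{z_i,\dots,z_j\}$, and \eqref{eq:formula} reads
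\[
f(z_\ell)=\max_{i\le\ell}\min_{j\ge i}T^-(P^w_{i:j}),\qquad
\bar f(z_\ell)=\min_{j\ge\ell}\max_{i\le j}T^-(P^w_{i:j}).
\]
We call $g:\cZ\to[-\infty,\infty]$ \emph{optimal at every level} if, for each $\eta\in\R$, the set $\{g\ge\eta\}$ lies in $\cX$ and minimizes $v_\eta$ over $\cX$.

\begin{lemma}\label{lem:key}
\begin{enumerate}
\item[(a)] The function $f$ is optimal at every level.
\item[(b)] If $g$ is optimal at every level, then $f\le\bar f\le g$. In particular, $f=\bar f$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix $\eta$. Call $A\in\cX$ \emph{good} if $t(A\setminus B)\ge\eta$ for all upper sets $B\subsetneq A$. By \eqref{eq:formula}, $\{f\ge\eta\}$ is the union of all good sets.

Let $A_0$ be a minimizer of $v_\eta$ over $\cX$ with the fewest elements. Every upper set $B\subsetneq A_0$ satisfies $v_\eta(A_0\setminus B)=v_\eta(A_0)-v_\eta(B)<0$, so $A_0$ is good by the first implication in \eqref{eq:sign}. By the second implication, for any good $A$ and any $C\in\cX$,
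\[
v_\eta(C\cup A)-v_\eta(C)=v_\eta\big(A\setminus(A\cap C)\big)\le0.
\]
Adjoining the good sets to $A_0$ one at a time, we see that their union is a minimizer.

(b) Fix $z$. If $A\ni z$ and $B\not\ni z$ are upper sets, then
\[
A\setminus(A\cap B)=(A\cup B)\setminus B\ne\emptyset.
\]
In \eqref{eq:formula}, this set occurs both in the inner minimum for $A$ and in the inner maximum for $B$. Thus $f(z)\le\bar f(z)$.

For the second inequality we may assume $g(z)<\infty$. The set $B=\{g>g(z)\}$ omits $z$, and it equals $\{g\ge\eta\}$ for all $\eta$ in some nonempty interval $(g(z),b)$. For every upper set $A\supsetneq B$, the optimality of $g$ gives $v_\eta(A\setminus B)\ge0$ on this interval, and hence $t(A\setminus B)\le g(z)$. Thus $\bar f(z)\le g(z)$. By (a) we may take $g=f$, which yields $f=\bar f$.
\end{proof}

\subsection{Solution to the optimization problem}

The bivariate problem asks for an increasing $g_1:\cZ\to\R$ and a decreasing $g_2:\cZ\to\R$ that minimize
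\[
\Lambda(g_1,g_2)=\sum_{i=1}^n\tilde L(g_1(z_i),g_2(z_i),y_i).
\]
Given $g_2$, let $\hat g_1^-$ be the function $f=\bar f$ for the weights $w_i=h(g_2(z_i))$. Whenever this function is inserted into a loss, it is understood to be real-valued, as it must be for the statements of \citet{MZ} to make sense. This is automatic when $T^-$ is finite, as for means, expectiles and quantiles.

\begin{theorem}[M\"uhlemann and Ziegel, Propositions 3.7 and A.4]\label{thm:main}
Fix any $g_2:\cZ\to\R$. Then $\hat g_1^-$ is increasing, and
\[
\Lambda(\hat g_1^-,g_2)\le\Lambda(g_1,g_2)
\]
for every increasing $g_1:\cZ\to\R$.
\end{theorem}

\begin{proof}
By \eqref{eq:L}, the difference $\Lambda(g_1,g_2)-\Lambda(f,g_2)$ equals
\begin{multline}\label{eq:integrate}
\sum_{i=1}^n w_i\big(L(g_1(z_i),y_i)-L(f(z_i),y_i)\big)\\
=\int_\R\big(v_\eta(\{g_1\ge\eta\})-v_\eta(\{f\ge\eta\})\big)\diff H_1(\eta).
\end{multline}
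By Lemma \ref{lem:key}(a), $f$ is increasing and the integrand is nonnegative.
\end{proof}

This completes the proof of the main result. The same lemma also handles the second component, for which the answer is classical \citep{BBBB}. Given $g_1$, put $u_i=L(g_1(z_i),y_i)$, let $\bar u(D)$ be the average of the $u_i$ with $z_i\in D$, and define
\begin{equation}\label{eq:r}
r(z)=\min_{A\ni z}\,\max_{B\subsetneq A}\bar u(A\setminus B).
\end{equation}
This is the function denoted by $\hat g_2^-$ in \citet{MZ}.

\begin{proposition}\label{prop:second}
The function $r$ is decreasing and has the following properties.
\begin{enumerate}
\item[(a)] For each $c\in\R$, the set $\{r\le c\}$ minimizes $\sum_A(u_i-c)$ over $A\in\cX$.
\item[(b)] For $A\in\cX$ we have $\sum_A(u_i-r(z_i))\ge0$, with equality if $A$ is of the form $\{r\le c\}$.
\item[(c)] $\Lambda(g_1,r)\le\Lambda(g_1,g_2)$ for every decreasing $g_2$.
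\end{enumerate}
\end{proposition}

\begin{proof}
(a) The function $-r$ is the max-min formula for the mean, the responses $-u_i$ and unit weights. Lemma \ref{lem:key}(a) with $\eta=-c$ gives the claim, and shows that $r$ is decreasing.

(b) Apply (a) at $c'$ and let $c'\uparrow c$. This shows that $\{r<c\}$ is also a minimizer at $c$. Comparing it with the upper set $\{r<c\}\cup(A\cap\{r\le c\})$ gives
\[
\sum_{A\cap\{r=c\}}(u_i-c)\ge0,
\]
with equality if $A$ contains $\{r=c\}$ or is disjoint from it. Now sum over the values $c$ of $r$.

(c) The function $h\circ g_2$ is positive and increasing. It is thus a nonnegative combination of the indicators of its superlevel sets, which are upper sets. By (b), $\sum_i h(g_2(z_i))(u_i-r(z_i))\ge0$, with equality for $g_2=r$. Since $h$ is decreasing, $H(x)+h(x)(x'-x)\ge H(x')$ for all $x,x'$. Therefore
\begin{align*}
\Lambda(g_1,g_2)&\ge\sum_{i=1}^n\Big(H(g_2(z_i))+h(g_2(z_i))\big(r(z_i)-g_2(z_i)\big)\Big)\\
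&\ge\sum_{i=1}^nH(r(z_i))=\Lambda(g_1,r).\qedhere
\end{align*}
\end{proof}

\begin{corollary}[M\"uhlemann and Ziegel, Propositions 3.8 and A.5]
Suppose that $(g_1,g_2)$ minimizes $\Lambda$. Compute $\hat g_1^-$ from $g_2$, and then $r$ from $\hat g_1^-$. Then $(\hat g_1^-,r)$ minimizes $\Lambda$ too.
\end{corollary}

\begin{proof}
Proposition \ref{prop:second}(c) and Theorem \ref{thm:main} give $\Lambda(\hat g_1^-,r)\le\Lambda(\hat g_1^-,g_2)\le\Lambda(g_1,g_2)$.
\end{proof}

\subsection{Simultaneously optimal solutions}

\citet{MZ} supplement $S_{\eta,1}$ by the elementary losses
\[
S_{\eta,2}(x_1,x_2,y)=\one\{\eta\le-x_2\}\big(L(x_1,y)+\eta\big)-\one\{\eta\le0\}\eta.
\]
A pair of an increasing $g_1$ and a decreasing $g_2$ is \emph{simultaneously optimal} if, for every $\eta$, it minimizes both $\sum_iS_{\eta,1}(g_1(z_i),y_i)$ and $\sum_iS_{\eta,2}(g_1(z_i),g_2(z_i),y_i)$ among such pairs. It is then optimal for all mixtures of these losses.

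In this subsection and in Section \ref{sec:examples}, $f$ is given by \eqref{eq:formula} with unit weights, and $r$ is given by \eqref{eq:r} with $g_1=f$. For $A\in\cX$, let $n(A)$ be the number of indices $i$ with $z_i\in A$, and put
\[
R(A)=\inf_{g\text{ increasing}}\ \sum_AL(g(z_i),y_i).
\]
An increasing function on $A$ can be extended to $\cZ$ by a small constant, so $R(A)$ is the optimal loss on the subsample in $A$. Finally, let $\rho(k)$ be the sum of the $k$ smallest numbers among $r(z_1),\dots,r(z_n)$.

\begin{proposition}\label{prop:criterion}
The following are equivalent.
\begin{enumerate}
\item[(a)] Some pair is simultaneously optimal.
\item[(b)] The pair $(f,r)$ is simultaneously optimal.
\item[(c)] $R(A)\ge\rho(n(A))$ for every nonempty $A\in\cX$.
\end{enumerate}
\end{proposition}

\begin{proof}
A function minimizes the sum of the $S_{\eta,1}$ for all $\eta$ exactly when it is optimal at every level, and $f$ has this property. Put $M_c(g,A)=\sum_A(L(g(z_i),y_i)-c)$. Up to a constant, the sum of the $S_{-c,2}$ is $M_c(g_1,\{g_2\le c\})$. For fixed $c$, every upper set arises as $\{g_2\le c\}$ for some decreasing $g_2$.

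Clearly (b) implies (a). Conversely, let $(g_1,g_2)$ be simultaneously optimal. Then $f\le g_1$ by Lemma \ref{lem:key}(b). So for $A=\{g_2\le c\}$, the function equal to $g_1$ on $A$ and to $f$ elsewhere is increasing. By \eqref{eq:integrate} with unit weights, its total loss is at least that of $f$, which means that $M_c(f,A)\le M_c(g_1,A)$. Proposition \ref{prop:second}(a) gives $M_c(f,\{r\le c\})\le M_c(f,A)$. This proves (b).

By Proposition \ref{prop:second}(b),
\[
M_c(f,\{r\le c\})=\sum_{i=1}^n\min\{r(z_i)-c,0\}=\min_{0\le k\le n}\big(\rho(k)-ck\big).
\]
Thus (b) holds if and only if
\[
R(A)-c\,n(A)\ge\min_{0\le k\le n}\big(\rho(k)-ck\big)\qquad\text{for all }A\in\cX,\ c\in\R.
\]
This is trivial for $A=\emptyset$, and otherwise it follows from (c) by taking $k=n(A)$. Conversely, given $A\neq\emptyset$, let $c$ be the $n(A)$-th smallest of the $r(z_i)$. The minimum is then attained at $k=n(A)$, and we obtain (c).
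\end{proof}

For a total order $z_1<\dots<z_n$, condition (c) becomes
\begin{equation}\label{eq:tails}
R(\{z_m,\dots,z_n\})\ge\sum_{i=m}^nr(z_i),\qquad m=1,\dots,n.
\end{equation}
If $r(z_{m-1})>r(z_m)$, the right-hand side equals $\sum_{i\ge m}L(f(z_i),y_i)$ by Proposition \ref{prop:second}(b). At such a jump, \eqref{eq:tails} says that $f$ remains optimal for $L$ on the subsample from $m$ to $n$. We thus recover the necessity of the condition in Proposition 3.9 of \citet{MZ}. That proposition also asserts that it suffices to check jumps of $r$. The next section shows that the other indices cannot be omitted.

\section{Numerical examples}\label{sec:examples}

In both examples the covariates are $z_i=i$ and the function $r$ is constant. Any condition imposed only at jumps of $r$ is therefore satisfied, yet no pair is simultaneously optimal.

\begin{example}
Consider $(\E,\var)$ with $y=(1,-1)$. Then $f=(0,0)$ and $r=(1,1)$. Since $R(\{z_2\})=0<1$, condition \eqref{eq:tails} fails. Explicitly, for $h(x)=e^{-x}$, $g_1=(-1,-1)$ and $g_2=(4,0)$,
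\[
\Lambda(g_1,g_2)=1-e^{-4}<2(1-e^{-1})=\Lambda(f,r).
\]
The alternating algorithm of \citet[Section 3.1]{MZ} starts from a constant $g_2$ and optimizes the two components in turn. Here it stops at $(f,r)$, because the weights $h(r(z_i))$ are again constant. So the algorithm need not reach a global optimum, contrary to the conjecture made there.
\end{example}

\begin{example}
Consider $(q_{1/2},\ES_{1/2})$, for which $L(x,y)=2(x-y)_+-x$, with $y=(0,0,0,-2,-1)$. Every initial segment has lower median $0$, so $f(z_1)=0$. As no response is positive, $f\equiv0$, and the losses are $u=(0,0,0,4,2)$. The largest average of an initial segment of $u$ is $r(z_1)=6/5$. Since $r$ is decreasing and sums to $6$ by Proposition \ref{prop:second}(b), we have $r\equiv6/5$. But $R(\{z_5\})=L(-1,-1)=1<6/5$, so \eqref{eq:tails} fails.
\end{example}

\appendix
\section{Generalization to other distributions}

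Proposition A.4 of \citet{MZ} is phrased for a random vector $(Z,Y)$ in $\cZ\times\R$, where $\cZ$ is a finite partially ordered set. If its law has finite support, the probabilities can be absorbed into the weights, and the proof of Theorem \ref{thm:main} applies as it stands.

For other laws, make the usual assumptions that $H_1$ is locally finite and that $V(\eta,Y)$ and $L(x,Y)$ are integrable for all $\eta$ and $x$. Put
\[
v_\eta(D)=\E\big[\one\{Z\in D\}\,h(g_2(Z))\,V(\eta,Y)\big],
\]
and define $t$, $f$ and $\bar f$ by \eqref{eq:vt} and \eqref{eq:formula}. This $v_\eta(D)$ is additive in $D$ and increasing in $\eta$, and it is left-continuous in $\eta$ by dominated convergence. The proof of Lemma \ref{lem:key} used nothing else, so the lemma remains true.

Now let $g_1$ be increasing, and let $[b,b']$ contain the values of $f(Z)$ and $g_1(Z)$. For $\eta\in[b,b']$ we have $|V(\eta,Y)|\le|V(b,Y)|+|V(b',Y)|$. Fubini's theorem therefore applies, and gives
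\begin{multline*}
\E\tilde L(g_1(Z),g_2(Z),Y)-\E\tilde L(f(Z),g_2(Z),Y)\\
=\int_\R\big(v_\eta(\{g_1\ge\eta\})-v_\eta(\{f\ge\eta\})\big)\diff H_1(\eta)\ge0.
\end{multline*}

\end{document}
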